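# THE SEMI-DISCRETE CONVEX ENVELOPE IS EXACT WELL INSIDE FACES OF DIMENSION AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Oberman's semi-discrete scheme for the convex envelope, which uses all directions but a single step length $\epsilon$. For a continuous obstacle on $\mathbb R^n$, $n\ge2$, with an affine minorant, the largest solution lies between the convex envelope and its mean over any circle of radius $R_n\epsilon$. The best constant satisfies $R_n\sim\sqrt{\log_2 n}$. Thus the scheme is exact at the center of every disc of that radius on which the envelope is affine. It is also second order accurate, in $L^1_{\rm loc}$ and almost everywhere, with no further regularity of the obstacle. An example whose error is given by the Takagi function shows that this order is sharp.

## 1. Introduction

We show that a finite difference approximation of the convex envelope can be exact far from the contact set, however rough the obstacle is. Oberman [11] proved that the convex envelope $u$ of $g:\mathbb R^n\to\mathbb R$ is a viscosity solution of

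$$\text{(Ob)}\qquad \max\{u-g,\,-\lambda_1[u]\}=0,$$

where $\lambda_1[u]\le\lambda_2[u]\le\dots$ are the eigenvalues of the Hessian. He proposed the approximation

$$(\text{Ob}_\epsilon)\qquad \max\{v-g,\,-\lambda_1^\epsilon[v]\}=0,\qquad \lambda_1^\epsilon[v](x)=\inf_{|e|=1}\frac{v(x+\epsilon e)-2v(x)+v(x-\epsilon e)}{\epsilon^2}.$$

Throughout, $g$ is continuous and has an affine minorant, and $u^\epsilon$ is the largest solution of $(\text{Ob}_\epsilon)$.

In one dimension, $u^\epsilon(x)$ depends only on the values of $g$ on $x+\epsilon\mathbb Z$, and convergence can be arbitrarily slow (see §4). In higher dimensions a step can be turned, although it cannot be shortened. Does turning make up for the fixed length?

One extra direction is enough. For $n\ge2$ we prove that

$$(1)\qquad u(x)\le u^\epsilon(x)\le \mathrm M_S\,u$$

for every circle $S$ with center $x$ and radius $R_n\epsilon$, where $\mathrm M_S$ denotes the mean over $S$. The obstacle does not appear in this estimate. The error vanishes if $u$ is affine on the disc bounded by $S$, and at almost every point it is controlled by the *second* eigenvalue of $D^2u$.

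The estimate has an interpretation in terms of random walks with steps of fixed length, which explains why the best radius grows like $\sqrt{\log_2 n}$ (see §3). It also gives convergence rates, and in one example the error can be computed exactly (see §4).

Convergence of the scheme was obtained in [11] from the theory of Barles and Souganidis [1]. Blanc and Rossi [4] proved convergence of the corresponding game for the Dirichlet problem. The closest quantitative work we know is that of Li and Nochetto [10], who proved maximum norm rates for a fully discrete version on bounded domains, assuming Hölder regularity of both $u$ and $g$. In their analysis the step contributes an error of order $\epsilon^{k+\alpha}$ for $g\in C^{k,\alpha}$, $k=0,1$ [10, Prop. 3.3]. For the semi-discrete scheme, (1) removes the dependence on the regularity of $g$. We make no claim about the additional error caused by a grid or by a finite set of directions.

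Behind (1) is a fixed-step counterpart of the local characterization of convexity in [11, Theorem 1]. It resembles the Beckman–Quarles theorem [3], where a hypothesis at a single distance also suffices when $n\ge2$. It differs from the Hyers–Ulam theorem [8, 6], which assumes an approximate inequality at every scale.

Several ingredients are borrowed. Moving along the line through a vertex of large weight is used in [10, Lemma 3.1]. Rounding at a low-dimensional face of a polytope is the method of Beck and Fiala [2]. Stepping orthogonally to the current position comes from the games of Spencer [13] and of Kohn and Serfaty [9]. The entropy is a standard example of an approximately convex function, and the Takagi function is familiar in that subject [7, 5].

## 2. Derivation of the estimate

**Definition 1.** A function $v:\mathbb R^n\to\mathbb R$ is *$\epsilon$-convex* if $\lambda_1^\epsilon[v]\ge0$ everywhere.

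By Carathéodory's theorem [12, Cor. 17.1.5], the convex envelope of any function $v$ is

$$(2)\qquad \hat v(z)=\inf\Big\{\sum_{i=1}^{n+1}\alpha_iv(y_i)\ \Big|\ \alpha_i\ge0,\ \sum\alpha_i=1,\ \sum\alpha_iy_i=z\Big\}.$$

**Theorem 1.** *For each $n\ge2$ there is a finite constant $R_n$ with the following property. If $v$ is $\epsilon$-convex and locally bounded above on $\mathbb R^n$, then $\hat v$ is finite, and*

$$\hat v(x)\le v(x)\le \mathrm M_S\,\hat v$$

*for every $x$ and every circle $S$ with center $x$ and radius at least $R_n\epsilon$. The least such constant satisfies*

$$\lim_{n\to\infty}\frac{R_n}{\sqrt{\log_2n}}=1.$$

The inequality and the upper bound for $R_n$ are proved at the end of this section, and the lower bound in §3.2. From now on $R_n$ is the least constant. The theorem fails for $n=1$: the function $x\sin(2\pi x/\epsilon)$ is $\epsilon$-convex and has no affine minorant.

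To construct $u^\epsilon$, write $(\text{Ob}_\epsilon)$ as $v=Fv$, where

$$Fv(x)=\min\Big\{g(x),\ \inf_{|e|=1}\tfrac12\big(v(x+\epsilon e)+v(x-\epsilon e)\big)\Big\}.$$

The iterates $F^jg$ are upper semicontinuous and decreasing. They lie above every $\epsilon$-convex minorant of $g$, in particular above $u$. Since $F$ commutes with decreasing limits, their limit is the largest solution $u^\epsilon$. It is also the largest $\epsilon$-convex minorant of $g$.

**Theorem 2.** *Let $n\ge2$, and let $g$ be continuous with an affine minorant. Then (1) holds for every circle $S$ with center $x$ and radius at least $R_n\epsilon$. In particular, if $u$ is affine on a two-dimensional disc with center $x$ and radius $R_n\epsilon$, then $u^\epsilon(x)=u(x)$.*

*Proof.* Since $u\le u^\epsilon\le g$, the convex envelope of $u^\epsilon$ is $u$. Apply Theorem 1 to $u^\epsilon$. ∎

For the rest of the section, rescale so that $\epsilon=1$, and let $v$ be $1$-convex and locally bounded above. Given finitely many points $(y_i)_{i\in I}$, not necessarily distinct, let $\Delta\subset\mathbb R^I$ be the simplex of probability vectors, with vertices $\mathbf 1_i$. Set

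$$b(\theta)=\sum_i\theta_iy_i\quad(\theta\in\mathbb R^I),\qquad \Phi(\theta)=v(b(\theta))-\sum_i\theta_iv(y_i)\quad(\theta\in\Delta).$$

The function $\Phi$ is bounded above and vanishes at the vertices. The inequality $\Phi(\theta)\le0$ is Jensen's inequality for the weights $\theta$.

**Definition 2.** A *step* at $\theta$ is a vector $\delta$ such that $|b(\delta)|=1$ and both *ends* $\theta\pm\delta$ lie in $\Delta$.

For every step,

$$(3)\qquad \Phi(\theta)\le\tfrac12\big(\Phi(\theta+\delta)+\Phi(\theta-\delta)\big).$$

**Lemma 1.** *Let $\mathcal S\subset\Delta$. Suppose that at each $\theta\in\mathcal S$, either $\Phi(\theta)\le0$ or there is a step with both ends in $\mathcal S$. Then $\Phi\le0$ on $\mathcal S$.*

*Proof.* For $\eta>0$, let $M$ be the supremum of $\Phi+\eta|b|^2$ over $\mathcal S$. At a point of the second kind this function is at most $M-\eta$, by (3) and the parallelogram law. Hence $M\le\eta\max_\Delta|b|^2$. Let $\eta\to0$. ∎

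The next lemma contains the mechanism of exactness. A vertex can be reached along a ray from any point at integer distance from it. A second direction lets us make the distance an integer with probability $1/2$ at each attempt, while staying in a bounded region.

**Lemma 2.** *Let $\theta^0\in\Delta$ have $k$ nonzero coordinates. Suppose there is a two-dimensional subspace $W\subset\mathbb R^I$ such that every $\delta\in W$ satisfies*

$$\sum_j\delta_j=0,\qquad |\delta_j|\le\frac{\theta^0_j\,|b(\delta)|}{350k^2}\quad(j\in I).$$

*Then $\Phi(\theta^0)\le0$.*

*Proof.* Discard the indices at which $\theta^0$ vanishes, and note that $b$ is injective on $W$. Let $\mathcal K=\{\theta\in\Delta\mid\theta\ge\theta^0/2\}$, with inequalities understood coordinatewise. Suppose that $M=\sup_{\mathcal K}\Phi>0$. We will show that

$$(4)\qquad \Phi(\theta)\le\kappa M\quad\text{for all }\theta\in\mathcal K,\qquad \kappa=\frac{1+1/(8k)}{1+7/(16k)}<1,$$

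which is a contradiction.

Fix $\theta\in\mathcal K$. Some index $i$ satisfies $\theta_i\ge\theta_i^0/2+1/(2k)$. Therefore

$$(5)\qquad \theta+\delta\ge\frac12\Big(1-\frac1{5k}\Big)\theta^0+\frac1{2k}\mathbf 1_i\qquad\text{for }\delta\in W,\ |b(\delta)|\le35k.$$

1\. We first move away from $y_i$. If $|b(\theta)-y_i|\ge16k$, set $\theta'=\theta$. Otherwise take $\delta\in W$ with $|b(\delta)|=1$. By (3) and (5), the sequence $\Phi(\theta+j\delta)$, $|j|\le32k$, is convex. Let $\theta'$ be one of $\theta\pm32k\delta$ at which it is largest. In both cases

$$\Phi(\theta)\le\Phi(\theta'),\qquad r:=|b(\theta')-y_i|\ge16k.$$

2\. Next we restrict to a plane. Choose $\delta\in W$ so that $b(\delta)$ is a unit vector orthogonal to $b(\theta')-y_i$. For $z=(s,t)\in\mathbb R^2$ define

$$\Theta(z)=\mathbf 1_i+\frac sr(\theta'-\mathbf 1_i)+t\delta.$$

Then $b\circ\Theta$ is an isometric embedding. Define positive integers $\ell,\ell'$ and an acute angle $\psi$ by

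$$\ell^2\le r^2+2<(\ell+1)^2,\qquad \ell'=\Big\lfloor r+\frac r{2k}\Big\rfloor,\qquad \sin\psi=\frac1{\sqrt{\ell^2-2}}.$$

Since $r\ge16k$, we have $\ell\ge16k$ and

$$\ell+1\le r\Big(1+\frac1{8k}\Big),\qquad \ell'\ge r\Big(1+\frac7{16k}\Big),\qquad r\tan2\psi\le3,\qquad \cos2\psi\ge1-\frac1{100k}.$$

Let $V$ be the sector $\{|z|\le\ell',\ |\arg z|\le2\psi\}$. For $z\in V\setminus\{0\}$,

$$\Theta(z)=\lambda(\theta'+\sigma\delta)+(1-\lambda)\mathbf 1_i,\qquad 0<\lambda=\frac sr\le1+\frac1{2k},\qquad |\sigma|=r|\tan\arg z|\le3.$$

We have $\lambda/(2k)+1-\lambda\ge0$, so (5) gives

$$\Theta(z)\ge\frac\lambda2\Big(1-\frac1{5k}\Big)\theta^0.$$

Thus $\Theta(V)\subset\Delta$. On the arc $|z|=\ell'$ of $V$ we have $\lambda\ge(\ell'/r)\cos2\psi\ge1+1/(4k)$, and so $\Theta(z)\in\mathcal K$.

Set $\Psi=\Phi\circ\Theta$. Along each ray of $V$, the values of $\Psi$ at the radii $0,1,\dots,\ell'$ form a convex sequence. It starts at $0$ and ends at a value at most $M$. Since $(\ell+1)/\ell'\le\kappa$,

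$$(6)\qquad \Psi(z)\le\kappa M\qquad\text{for }z\in V,\ |z|\in\{\ell,\ell+1\}.$$

3\. Finally we correct the distance. Let

$$Q=\{z\mid \ell^2\le|z|^2+2\le(\ell+1)^2,\ |\arg z|\le\psi\}\subset V.$$

This set contains $(r,0)$. Given $z\in Q$, put $a=\ell$ if $|z|^2+2$ lies in the lower half of $[\ell^2,(\ell+1)^2]$, and $a=\ell+1$ otherwise. In both cases $\big||z|-a\big|\le1$, so there is a unit vector $e$ with $|z-e|=a$. The parallelogram law gives

$$|z+e|^2+2=2(|z|^2+2)-a^2\in[\ell^2,(\ell+1)^2].$$

The arguments of $z\pm e$ differ from $\arg z$ by at most $\arcsin(1/|z|)\le\psi$. Reflecting $e$ in the line through $0$ and $z$ if necessary, we may assume that

$$(\arg(z+e)-\arg z)\arg z\le0.$$

Then $z+e\in Q$, while (6) applies to $z-e$. By (3),

$$\sup_Q\Psi\le\tfrac12\sup_Q\Psi+\tfrac12\kappa M.$$

Hence $\Phi(\theta)\le\Psi(r,0)\le\kappa M$, which is (4). ∎

Lemma 2 requires a radius that is polynomial in the number of points. To reach the sharp radius, we will first nearly halve that number repeatedly, paying one step in the plane of the circle each time. These steps are guided by the following weights.

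**Lemma 3.** *Let $0<\rho<1$. There are $m\ge3$, $c>0$ and real polynomials $k_1,\dots,k_m$ on $\mathbb R^2=\mathbb C$ such that, with $\omega_a=e^{2\pi\mathrm ia/m}$,*

(i) *$k_a(0)=1/m$, $\ \sum_ak_a(q)=1$ and $\sum_ak_a(q)\omega_a=q$;*

(ii) *$k_a(q)\ge2c$ for $|q|\le\rho$;*

(iii) *$h^TD^2k_a(q)h=0$ whenever $h\cdot q=0$.*

*Proof.* For $q=re^{\mathrm i\varphi}$, set

$$k_a(q)=\frac1m\sum_{|l|\le m-2}r^{l^2}e^{\mathrm il(\varphi-2\pi a/m)}.$$

This is a real polynomial, because $l^2-|l|$ is even. Orthogonality of the roots of unity gives (i).

The full series over $l\in\mathbb Z$ is a multiple of the heat kernel on the circle. It is positive, and converges uniformly, for $r\le\rho$. This gives (ii) when $m$ is large.

For $q\ne0$, the second derivative in a unit direction orthogonal to $q$ is $r^{-1}\partial_r+r^{-2}\partial_\varphi^2$, which annihilates every term. At $q=0$ the Hessian vanishes, since no term has degree two. This proves (iii). ∎

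*Proof of Theorem 1, upper bound.* 1. Fix $\rho\in(0,1)$ and take $m,c,k_a$ from Lemma 3. Let $C$ bound the first and third derivatives of the $k_a$, in unit directions, on the unit disc. Put

$$\beta=2^{-\rho}\in(\tfrac12,1),\qquad K=\frac{3m+2}{1-\beta},\qquad N=m(n+1).$$

Let $L$ be any number satisfying

$$(7)\qquad \frac CL\le c(2\beta-1),\qquad \frac{mcL}2\ge350(K+1)^2,\qquad \rho^3L^2\ge1+\log_2N.$$

Only the last condition involves $n$. It implies that $j_*=\lceil\rho^{-1}\log_2N\rceil$ is at most $\rho^2L^2$.

Take $x=0$. Let $E$ be a plane through $0$, identified isometrically with $\mathbb C$, and let $P$ be the orthogonal projection onto $E$. Write each point $z_a=L\omega_a$ as a convex combination

$$z_a=\sum_{i\in I_a}\alpha_iy_i,\qquad |I_a|=n+1.$$

Let $I$ be the disjoint union of the $I_a$, and set $\theta^0_i=\alpha_i/m$. We will prove that $\Phi(\theta^0)\le0$.

2\. For $\theta\in\Delta$, write $w_a=\sum_{i\in I_a}\theta_i$ and $p=Pb(\theta)$. For $0\le j\le j_*$, let $\mathcal S_j$ be the set of $\theta\in\Delta$ such that

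(a) $\sum_{i\in I_a}\theta_i(Py_i-z_a)=0$ for every $a$;

(b) $|p|^2\le j$;

(c) $|w_a-k_a(p/L)|\le jC/L^3$ for every $a$;

(d) $\theta$ has at most $\beta^jN+K$ nonzero coordinates.

Then $\theta^0\in\mathcal S_0$. On every $\mathcal S_j$ we have $|p/L|\le\rho$ and $jC/L^3\le C/L\le c$, and hence $w_a\ge c$.

3\. We claim that if $j<j_*$ and $\theta\in\mathcal S_j$, then there is a step at $\theta$ with both ends in $\mathcal S_j$ or both ends in $\mathcal S_{j+1}$.

Choose a unit vector $h\in E$ orthogonal to $p$, and set $\gamma_a=L^{-1}Dk_a(p/L)\cdot h$. Differentiating the identities in Lemma 3(i) gives

$$\sum_a\gamma_a=0,\qquad\sum_a\gamma_az_a=h.$$

Let $J$ be the support of $\theta$, and put $f_i^*=\gamma_a/w_a$ for $i\in I_a\cap J$. By (7), $|f_i^*|\le2\beta-1$. Consider the polytope $\mathcal P$ of pairs $(f,s)\in[-1,1]^J\times[0,1]$ that satisfy the $3m+1$ scalar equations

$$\sum_{i\in I_a\cap J}\theta_if_i=s\gamma_a,\qquad \sum_{i\in I_a\cap J}\theta_if_i(Py_i-z_a)=0\quad(1\le a\le m),\qquad \sum_{i\in J}f_i=s\sum_{i\in J}f_i^*.$$

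It contains $(0,0)$ and $(f^*,1)$, so it has a vertex with $s=0$ and a vertex with $s=1$. To each point of $\mathcal P$ associate the vector $\delta$ with $\delta_i=\theta_if_i$ on $J$ and $\delta_i=0$ elsewhere. The points $\theta\pm\delta$ lie in $\Delta$ and satisfy (a). Their group weights are $w_a\pm s\gamma_a$, and $Pb(\delta)=sh$.

(i) Suppose $|b(\delta)|\ge1$ at the vertex with $s=0$. Then $\delta/|b(\delta)|$ is a step which changes neither $p$ nor the $w_a$ and does not enlarge the support. Both its ends lie in $\mathcal S_j$.

(ii) Suppose instead that $|b(\delta)|<1$ there. At the vertex with $s=1$ we have $|b(\delta)|\ge|h|=1$. The graph of a polytope is connected, so $|b(\delta)|=1$ at some point $(f,s)$ of an edge. We check that both ends of this step lie in $\mathcal S_{j+1}$.

Condition (b) holds because $|p\pm sh|^2=|p|^2+s^2$. Condition (c) holds because, by Taylor's formula and Lemma 3(iii),

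$$\Big|k_a\Big(\frac{p\pm sh}L\Big)-k_a\Big(\frac pL\Big)\mp s\gamma_a\Big|\le\frac C{L^3}.$$

For (d), note that at most $3m+2$ of the $f_i$ lie in $(-1,1)$. Otherwise these coordinates could be perturbed in a two-dimensional linear family, preserving all $3m+1$ equations, which is impossible on an edge. The last equation gives $|\sum f_i|\le(2\beta-1)|J|$. So the number of indices with $f_i=1$ is at most $\sum(1+f_i)/2\le\beta|J|$, and the same bound holds for $f_i=-1$. Each of $\theta\pm\delta$ therefore has at most

$$\beta|J|+3m+2\le\beta^{j+1}N+K$$

nonzero coordinates. This proves the claim.

4\. Let $\theta\in\mathcal S_{j_*}$. Since $\beta^{j_*}N\le1$, it has at most $K+1$ nonzero coordinates. For $q\in E$ define

$$\delta(q)_i=\theta_i\,\frac{2\,q\cdot z_a}{mL^2w_a}\qquad(i\in I_a).$$

These coordinates sum to zero. By (a), and since $\sum_a(q\cdot z_a)z_a=\frac12mL^2q$, we have $Pb(\delta(q))=q$. Thus the vectors $\delta(q)$ form a two-dimensional space, and

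$$|\delta(q)_i|\le\frac{2\theta_i|q|}{mcL}\le\frac{\theta_i\,|b(\delta(q))|}{350(K+1)^2}.$$

Lemma 2 gives $\Phi\le0$ on $\mathcal S_{j_*}$. If $\Phi\le0$ on $\mathcal S_{j+1}$, then the claim, (3) and Lemma 1 give $\Phi\le0$ on $\mathcal S_j$. By downward induction, $\Phi(\theta^0)\le0$.

5\. Taking the infimum over the representations of the $z_a$, and using (2), we obtain

$$v(0)\le\frac1m\sum_a\hat v(z_a).$$

After translation, this holds for every regular $m$-gon of circumradius $L$, with $0$ replaced by its center. Every point is a vertex of such a polygon, so $\hat v$ is finite. Averaging over rotations of the polygon in its plane gives $v(x)\le\mathrm M_S\hat v$ for all circles of radius $L$ centered at $x$.

Finally, (7) shows that $R_n<\infty$ and $\limsup R_n/\sqrt{\log_2n}\le\rho^{-3/2}$. Let $\rho\to1$. ∎

## 3. Stochastic control interpretation

In [11, §3.2], the convex envelope is interpreted as the value function for a Brownian motion whose direction is controlled. The counterpart for $(\text{Ob}_\epsilon)$ is a walk

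$$(8)\qquad X_{j+1}=X_j\pm\epsilon e_j,\qquad X_0=x.$$

The controller chooses the unit vector $e_j$, and then a fair coin chooses the sign. Stopping at time $\tau$ costs $g(X_\tau)$. By dynamic programming, $F^jg(x)$ is the infimum of the expected cost over strategies with $\tau\le j$.

### 3.1. Stopping exactly on a prescribed set

Let $A\subset\mathbb R^n$ be compact and nonempty, and take $g=\operatorname{dist}(\cdot,A)$. Then $u^\epsilon$ is $1$-Lipschitz, because $u^\epsilon(\cdot+h)-|h|$ is an $\epsilon$-convex minorant of $g$ for every $h$. Also $u^\epsilon\ge\operatorname{dist}(\cdot,\operatorname{conv}A)$. So $Z=\{u^\epsilon=0\}$ is a compact subset of $\operatorname{conv}A$.

At each $y\in Z\setminus A$, the equation $u^\epsilon=Fu^\epsilon$ provides a unit vector $e$ with $y\pm\epsilon e\in Z$. Start the walk at $x\in Z$, and use these directions until the first time $\tau$ at which it is in $A$. The walk is bounded, and up to time $\tau$ the process $|X_j|^2-\epsilon^2j$ is a martingale. Hence

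$$(9)\qquad \epsilon^2\,\mathbb E\tau=\mathbb E|X_\tau|^2-|x|^2<\infty.$$

Since $u=0$ on $\operatorname{conv}A$, Theorem 2 has the following consequence.

**Corollary 1.** *Let $A\subset\mathbb R^n$ be compact, $n\ge2$. If $\operatorname{conv}A$ contains a two-dimensional disc with center $x$ and radius $R_n\epsilon$, then the walk (8) can be steered so that it stops in $A$ almost surely, in finite expected time.*

For example, from any point sufficiently far inside a triangle, a walk with unit steps can be made to end exactly at a vertex. No arithmetic condition on the triangle is needed.

### 3.2. The size of the radius

Each step generates at most one bit of entropy and exactly $\epsilon^2$ of variance. This is the source of the constant in Theorem 1.

*Proof of Theorem 1, lower bound.* Let $n\ge3$ and $\epsilon=1$. Suppose $0<r^2<\log_2(n-1)$, and choose $\eta>0$ with $r^2+\eta^2<\log_2(n-1)$. Let $\Sigma\subset\mathbb R^{n-2}$ consist of the $n-1$ vertices of a regular simplex with center $0$ and circumradius $\eta$. Set

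$$A=\{y\in\mathbb R^2\mid |y|=r\}\times\Sigma,\qquad g=\operatorname{dist}(\cdot,A).$$

Then $u$ vanishes on the disc $\{|y|\le r\}\times\{0\}$.

Suppose that $u^\epsilon(0)=0$, and run the walk of §3.1 from $0$. By (9), $\mathbb E\tau=r^2+\eta^2$.

For $x\in\operatorname{conv}A$, let $H(x)$ be the Shannon entropy, in bits, of the barycentric coordinates of the projection of $x$ onto $\operatorname{conv}\Sigma$. The entropy of an equal mixture of two distributions exceeds the mean of their entropies by at most one. So $H(X_j)+j$ is a submartingale up to time $\tau$. Since $H$ is bounded and vanishes on $A$,

$$\log_2(n-1)=H(0)\le\mathbb E\tau=r^2+\eta^2,$$

a contradiction. Thus $u^\epsilon(0)>0$, although the convex envelope of $u^\epsilon$ vanishes on a disc of radius $r$ about $0$. It follows that $R_n\ge\sqrt{\log_2(n-1)}$. ∎

The example shows that the radius is asymptotically sharp even for the exactness statement of Theorem 2, and even for Lipschitz obstacles.

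## 4. Error of the scheme

**Theorem 3.** *Let $n\ge2$, and let $g$ be continuous with an affine minorant. Put $r=R_n\epsilon$. Let $A$ be compact, and let $A_r$ be its closed $r$-neighborhood.*

(i) *On $A$ we have $0\le u^\epsilon-u\le r\operatorname{Lip}(u;A_r)$. If $u\in C^{1,\alpha}(A_r)$, $0<\alpha\le1$, then $u^\epsilon-u\le r^{1+\alpha}[Du]_{C^{0,\alpha}(A_r)}$ on $A$.*

(ii) *With $\Delta u$ denoting the distributional Laplacian, which is a locally finite measure,*

$$\int_A(u^\epsilon-u)\,dx\le\frac{R_n^2\epsilon^2}{2n}\,\Delta u(A_r).$$

(iii) *At every point where $u$ has a second order Taylor expansion, and hence almost everywhere,*

$$\limsup_{\epsilon\to0}\frac{u^\epsilon(x)-u(x)}{\epsilon^2}\le\frac{R_n^2}4\,\lambda_2[u](x).$$

*Proof.* Part (i) is immediate from (1), since linear terms have mean zero on a circle.

For (ii), average (1) over all planes through $x$. This bounds $u^\epsilon(x)$ by the mean of $u$ over the sphere of radius $r$. That mean equals $u(x)+(G*\Delta u)(x)$, where $G\ge0$ is the Green function of the ball $B_r$ with pole at $0$. Now integrate over $A$ and use $\int G=r^2/(2n)$.

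For (iii), if $u(x)=g(x)$ the error at $x$ is zero. Otherwise $\lambda_1[u](x)=0$, by convexity and the supersolution property in (Ob). Take $S$ in the plane spanned by the first two eigenvectors. Then $\mathrm M_Su-u(x)=r^2\lambda_2[u](x)/4+o(r^2)$. The expansion exists almost everywhere by Alexandrov's theorem. ∎

No such rate holds in one dimension. Write $d(t)=\operatorname{dist}(t,\mathbb Z)$, and take $g=\omega\circ d$, where $\omega$ is continuous and increasing with $\omega(0)=0$. Then $u=0$. A convex sequence on $\mathbb Z$ that is bounded above is constant, so for integer $1/\epsilon$,

$$u^\epsilon(x)=\min_{x+\epsilon\mathbb Z}g=\omega\big(\epsilon\,d(x/\epsilon)\big).$$

This can tend to zero arbitrarily slowly. For $\omega(t)=\sqrt t$ the error is of order $\epsilon^{1/2}$. Adding a quadratic in a second variable improves it to order $\epsilon^2$, and the error can still be found explicitly. Let

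$$T(t)=\sum_{j\ge0}2^{-j}d(2^jt)$$

be Takagi's nowhere differentiable function, and set

$$\Gamma=T-\tfrac12(d-d^2)\ge0.$$

We use the inequality of Boros [5]:

$$(10)\qquad T(t)\le\tfrac12\big(T(t+\eta)+T(t-\eta)\big)+\eta\qquad(t\in\mathbb R,\ \eta\ge0).$$

**Theorem 4.** *Let $n\ge2$, write $x=(x_1,x')$, and let $g(x)=\sqrt{d(x_1)}+|x'|^2/2$. If $1/\epsilon\ge2$ is an integer, then*

$$u(x)=\tfrac12|x'|^2,\qquad u^\epsilon(x)=u(x)+\epsilon^2\,\Gamma(x_1/\epsilon).$$

*Proof.* The formula for $u$ follows by interpolating between integer values of $x_1$. From $T(t)=d(t)+T(2t)/2$ we obtain

$$(11)\qquad \Gamma(t)=d(t)-\tfrac12d(t)^2+\tfrac12\Gamma(2t).$$

1\. Let $U(t)$ be the supremum of $\epsilon^{-2}(u^\epsilon-u)(x)$ over all $x$ with $x_1/\epsilon\equiv t\pmod1$. This is a bounded function.

If $x_1\in\epsilon\mathbb Z$, the values of $u^\epsilon-u$ at the points $(x_1+j\epsilon,x')$ form a bounded convex sequence, which vanishes whenever $x_1+j\epsilon\in\mathbb Z$. Hence $U(0)=0$.

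For general $t$, take a unit vector $e$ with first coordinate $1-d(t)$. Modulo $1$, the two numbers $t\pm(1-d(t))$ are $0$ and $2t$, in some order. Since $|e'|^2/2=d(t)-d(t)^2/2$, the $\epsilon$-convexity of $u^\epsilon$ gives

$$U(t)\le d(t)-\tfrac12d(t)^2+\tfrac12U(2t).$$

Comparing with (11), we get $\sup(U-\Gamma)\le\frac12\sup(U-\Gamma)$. Thus $U\le\Gamma$.

2\. It remains to show that $v=u+\epsilon^2\Gamma(x_1/\epsilon)$ is an $\epsilon$-convex minorant of $g$. First,

$$\Gamma(t)\le\sum_{j\ge0}2^{-j}\min\{2^jd(t),\tfrac12\}\le(1+\sqrt2)\sqrt{d(t)}.$$

Also $d(x_1/\epsilon)\le d(x_1)/\epsilon$ and $(1+\sqrt2)\epsilon^{3/2}\le1$. Therefore $v\le g$.

Write $D_\eta f(t)=f(t)-\frac12(f(t+\eta)+f(t-\eta))$. The $\epsilon$-convexity of $v$ amounts to

$$D_s\Gamma\le\tfrac12(1-s^2)\qquad(0\le s\le1).$$

Put $\eta=d(s)\le1-s$. By periodicity $D_s\Gamma=D_\eta\Gamma$, so it suffices to prove that $D_\eta\Gamma\le\eta-\eta^2/2$ for $0\le\eta\le1/2$.

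The function $T$ is subadditive, because $d$ is. Hence

$$T(t)=d(t)+\tfrac12T(2t)\le d(t)+\tfrac12\big(T(t+\eta)+T(t-\eta)\big).$$

Together with (10), this gives $D_\eta T\le\min\{\eta,d\}$.

The function $d(t)-d(t)^2+t^2$ is piecewise affine, and its slope increases by $2$ at each integer. So $D_\eta(d-d^2)=\eta^2-(\eta-d)_+$. Altogether,

$$D_\eta\Gamma\le\min\{\eta,d\}+\tfrac12(\eta-d)_+-\tfrac12\eta^2\le\eta-\tfrac12\eta^2. \qquad ∎$$

In this example $u$ is smooth and $\lambda_2[u]=1$, so the order $\epsilon^2$ in Theorem 3 cannot be improved. Moreover $u$ is affine along entire lines, yet $u^\epsilon>u$ whenever $x_1\notin\epsilon\mathbb Z$. Thus the disc in Theorem 2 cannot be replaced by a segment of any length.
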